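\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\MPH}{\mathrm{MPH}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title[Diversification bounds]{Sharp diversification bounds for multivariate fractional phase--type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far pooling can reduce the Value-at-Risk of risks that are a common power of a multivariate fractional phase--type vector of index $0<\alpha<1$. If their tail index is $\kappa$ and $\beta=\max(\kappa,1)$, then $\VaR_q(\sum_kY_k)^\beta\ge c\sum_k\VaR_q(Y_k)^\beta$, where $c>0$ does not depend on the level, the dimension or the number of phases. We find the best such constant. It equals one for all tail indices if and only if $\alpha\le1/2$. Without powers, Value-at-Risk is superadditive throughout the class exactly up to a critical index between $0.68$ and $0.75$. We also obtain the exact region of superadditivity for unequal powers and, for a common power and $\kappa\le1$, the best case under prescribed marginals. For each $\alpha>1/2$ there is an interval of common powers for which diversification benefits exist, but only in tail-dependent models.
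\end{abstract}
\maketitle

\section{Introduction}
A multivariate model for losses is often used to compare the capital needed for a pool of risks with the capital needed for its parts. The difference is the diversification benefit. One would like this figure to be driven by the data, so it matters whether the chosen family of distributions restricts it before any parameter has been fitted.

The multivariate phase--type class $\MPH^*$ of Kulkarni \cite{Kul} is dense on the positive orthant and imposes no such restriction, but its tails are light. Building on \cite{ABB1,ABB2}, Albrecher, Bladt and Bladt \cite{ABB3} let rewards be collected along a jump process with Mittag-Leffler sojourn times of index $\alpha$. Their class $\MPH_\alpha^*$ has heavy and possibly dependent tails. Raising the components to the power $1/\nu$ gives the class $\MPH_\alpha^{*1/\nu}$, whose tail index $\kappa=\alpha\nu$ can be any positive number. They prove denseness when $\alpha$ or the powers are allowed to vary. Here we keep both fixed, leave the chain and the rewards free, and ask how much diversification the model can express.

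Far in the tail the answer is known. For a non--negative, multivariate regularly varying vector of index $\kappa$, the Value-at-Risk satisfies
\begin{equation}\label{evt}
\liminf_{q\uparrow1}\ \frac{\VaR_q(Y_1+\dots+Y_n)^\beta}{\VaR_q(Y_1)^\beta+\dots+\VaR_q(Y_n)^\beta}\ge1,\qquad\beta=\max(\kappa,1),
\end{equation}
see \cite{BFG,ELW,MR}. Regular variation gives no information at a fixed level $q$. For infinite means, however, there is a growing literature on superadditivity at all levels. Ibragimov \cite{Ibr} treated independent stable risks, and Chen, Embrechts and Wang \cite{CEW} Pareto risks. Larger families of independent or negatively dependent risks are covered in \cite{ALO,CHSZ,CS,Vin}. The property is studied in general by Chen, Lin and Wang \cite{CLW} and by Mohammed \cite{Moh}, whose sufficient criterion admits certain common shocks. Closest to our setting are Liu and Mao \cite{LM}, who consider infinitely divisible vectors including stable ones, and Miao, Chen and Li \cite{MCL}, who obtain diversification penalties when one suitable infinite-mean factor multiplies arbitrarily dependent risks. A member of $\MPH_\alpha^{*1/\nu}$ is in general of neither form, since it is a non--linear function of many stable factors with dependent random weights. Moreover, for finite means superadditivity at all levels forces comonotonicity (see \cite[Remark 3.1]{Moh}), so that a different kind of inequality is needed there.

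We show that the ratio in \eqref{evt} is bounded below on $\MPH_\alpha^{*1/\nu}$ by a positive constant, uniformly in the level, the dimension and the number of phases, and we identify the best constant for every $0<\alpha<1$ and $\nu>0$. For $\alpha\le1/2$ it is one, so the asymptotic bound holds at every level, whatever the tail index. For $\alpha>1/2$ it is one exactly when $1/\nu\ge\rho(\alpha)$, where $\rho$ is a curve found by Simon \cite{Sim} in his work on the unimodality of powers of stable laws. For $\kappa\ge1$, which includes all finite-mean models, the constant does not depend on $\nu$ and equals
\begin{equation}\label{calpha}
c_\alpha=\Big(\Gamma(1-\alpha)\,\sup_{x>0}\,x^\alpha\,\Prob(S>x)\Big)^{-1},
\end{equation}
where $S$ is a standard positive $\alpha$--stable variable. The key step is a comparison theorem: for $\kappa\le1$, all the stable factors can be merged into one without changing the marginals, and this makes the sum stochastically smaller.

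Section \ref{sec:back} collects the facts that we need. Section \ref{sec:main} contains the comparison theorem, the sharp bound, and the results for unequal powers and for prescribed marginals. In Section \ref{sec:two} we determine the region of superadditivity for tail-independent models, which is strictly larger when $\alpha>1/2$, and we study the merging of sub-portfolios. Section \ref{sec:concl} lists some open questions.

\section{Background}\label{sec:back}
Throughout, $0<\alpha<1$, and $S,S_1,S_2,\dots$ are independent with Laplace transform $\exp(-u^\alpha)$ and density $f$. They are independent of all other variables introduced. Powers of vectors are taken entrywise.

\subsection{Multivariate fractional phase--type distributions ($\MPH_\alpha^*$)}
Consider a Markov jump process with $p$ transient states, initial distribution $\vect{\pi}$, sub-intensity matrix $\mat{T}$ and exit vector $\vect{t}$. Let $W_i$ be the total time it spends in state $i$. Let $\mat{R}=(r_{ik})$ be a non--negative $p\times n$ matrix with rows $\vect{r}_1,\dots,\vect{r}_p$. Following \cite{ABB3}, we write $\vect{X}\sim\MPH_\alpha^*(\vect{\pi},\mat{T},\mat{R})$ if
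\begin{equation}\label{LT}
\E e^{-\inner{\vect{X}}{\vect{\theta}}}=\vect{\pi}\big(\mat{\Delta}(\mat{R}\vect{\theta})^\alpha-\mat{T}\big)^{-1}\vect{t}=\E\exp\Big(-\sum_{i=1}^p\inner{\vect{r}_i}{\vect{\theta}}^\alpha W_i\Big),
\end{equation}
where $\mat{\Delta}(\vect{v})$ is the diagonal matrix with diagonal $\vect{v}$. The class is closed under finite mixtures and non--negative linear maps. Formula \eqref{LT} is equivalent to the product representation of \cite{ABB3},
\begin{equation}\label{prod}
\vect{X}\eqd\sum_{i=1}^p\vect{r}_iW_i^{1/\alpha}S_i ,
\end{equation}
and we always take $\vect{X}$ in this form. Put $V_k=\sum_ir_{ik}^\alpha W_i$. This variable is phase--type, possibly with an atom at zero (see \cite{BN}), and given $\vect{W}$ we have $X_k\eqd V_k^{1/\alpha}S$.

For $\vect{\nu}\in(0,\infty)^n$, the class $\MPH_\alpha^{*1/\vect{\nu}}$ consists of the vectors $\vect{Y}$ with $Y_k=X_k^{1/\nu_k}$, for all $p$ and all $(\vect{\pi},\mat{T},\mat{R})$. We write $\MPH_\alpha^{*1/\nu}$ when all $\nu_k$ equal $\nu$ and $n$ is arbitrary, and we then put $\kappa=\alpha\nu$. Components may be rescaled or deleted without leaving this class.

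\subsection{Negative powers of a stable variable}
Let $h$ and $g$ be the distribution functions of $S^{-\alpha}$ and $S^{-1/\nu}$, so that
\[
h(s)=\Prob(sS^\alpha>1),\qquad g(s)=\Prob(sS^{1/\nu}>1)=h(s^\kappa),\qquad s\ge0 .
\]
Both are continuous and strictly increasing, and smooth on $(0,\infty)$. For $\vect{Y}$ in $\MPH_\alpha^{*1/\nu}$ we have
\begin{equation}\label{marg}
\Prob(Y_k>x)=\E\,g(A_k/x),\qquad A_k=V_k^{1/\kappa},\quad x>0 .
\end{equation}
The classical series for $f$ (see \cite[Eq.~(9)]{Sim}) gives
\begin{equation}\label{series}
h'(s)=\sum_{j=0}^\infty\frac{(-s)^j}{j!\,\Gamma(1-\alpha-\alpha j)} .
\end{equation}
In particular $h'(0)=1/\Gamma(1-\alpha)$, and $h''(0)>0$ for $\alpha>1/2$.

\begin{theorem}[Simon {\cite[Theorem and Lemma 3]{Sim}}]\label{simon}
The density $h'$ is unimodal. There is a continuous, strictly increasing function $\rho$ on $(0,1)$ such that, for $\gamma>0$, the density of $S^{-\gamma}$ is non--increasing if and only if $\gamma\ge\rho(\alpha)$. One has $\rho(\alpha)=\alpha$ for $\alpha\le1/2$, and
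\[
\frac1{4(1-\alpha)}\le\rho(\alpha)\le\frac{\alpha}{\sin^2(\pi\alpha)}\qquad\text{for }\alpha\ge1/2 .
\]
\end{theorem}

Hence $g$ is concave if and only if $\nu\rho(\alpha)\le1$. The bounds show that $\rho(\alpha)>\alpha$ for $\alpha>1/2$, and that the solution $\alpha_*$ of $\rho(\alpha_*)=1$ satisfies $0.68<\alpha_*\le0.75$.

\subsection{Value-at-Risk (VaR)}
For $0<q<1$, let $\VaR_q(Z)=\inf\{x:\Prob(Z\le x)\ge q\}$. Thus
\begin{equation}\label{galois}
\VaR_q(Z)>x\quad\Longleftrightarrow\quad\Prob(Z>x)>1-q .
\end{equation}
We call a vector $\vect{Y}$ \emph{superadditive} if $\VaR_q(\sum_kY_k)\ge\sum_k\VaR_q(Y_k)$ for every $q\in(0,1)$, that is, if there is no diversification benefit at any level.

\section{Diversification in the $\MPH_\alpha^{*1/\nu}$ class}\label{sec:main}

\subsection{Reduction to a single stable factor}
By \eqref{marg}, the vector $(A_1,\dots,A_n)S^{1/\nu}$ has the same marginals as $\vect{Y}$. For infinite means it has a smaller sum, in the usual stochastic order $\le_{st}$.

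\begin{theorem}\label{reduction}
Let $\vect{Y}$ belong to $\MPH_\alpha^{*1/\nu}$ with $\kappa\le1$. Then
\[
\Prob(Y_1+\dots+Y_n>x)\ge\E\,g\Big(\frac{A_1+\dots+A_n}{x}\Big),\qquad x>0 .
\]
\end{theorem}

\begin{proof}
For non--negative vectors write $\|\vect{z}\|_r=(\sum_kz_k^r)^{1/r}$. By Minkowski's inequalities, this is subadditive for $r\ge1$ and superadditive for $0<r\le1$. Condition on $\vect{W}$, and put $\vect{a}_i=\vect{r}_iW_i^{1/\alpha}$ and $\gamma=1/\nu\ge\alpha$. Then $\vect{X}=\sum_i\vect{a}_iS_i$ and $\vect{V}=\sum_i\vect{a}_i^\alpha$. Since $\sum_kY_k=\|\vect{X}\|_\gamma^\gamma$ and $\sum_kA_k=\|\vect{V}^{1/\alpha}\|_\gamma^\gamma$, it suffices to show that
\[
\|\vect{X}\|_\gamma\ge_{st}\|\vect{V}^{1/\alpha}\|_\gamma\,S .
\]

Suppose first that $\gamma\le1$. Superadditivity and the stability of the $S_i$ give
\[
\|\vect{X}\|_\gamma\ge\sum_i\|\vect{a}_i\|_\gamma S_i\eqd\Big(\sum_i\|\vect{a}_i\|_\gamma^\alpha\Big)^{1/\alpha}S .
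\]
As $\gamma/\alpha\ge1$, subadditivity now gives
\[
\sum_i\|\vect{a}_i\|_\gamma^\alpha=\sum_i\|\vect{a}_i^\alpha\|_{\gamma/\alpha}\ge\|\vect{V}\|_{\gamma/\alpha}=\|\vect{V}^{1/\alpha}\|_\gamma^\alpha .
\]

Suppose next that $\gamma>1$. Choose $\vect{u}\ge\vect{0}$ with $\|\vect{u}\|_{\gamma/(\gamma-1)}=1$ and $\inner{\vect{u}}{\vect{V}^{1/\alpha}}=\|\vect{V}^{1/\alpha}\|_\gamma$. This vector depends on $\vect{W}$ only. By H\"older's inequality,
\[
\|\vect{X}\|_\gamma\ge\inner{\vect{u}}{\vect{X}}\eqd\Big(\sum_i\inner{\vect{u}}{\vect{a}_i}^\alpha\Big)^{1/\alpha}S .
\]
By superadditivity of $\|\cdot\|_\alpha$ on $\mathbb{R}_+^p$, the coefficient of $S$ is at least $\sum_ku_k(\sum_ia_{ik}^\alpha)^{1/\alpha}=\inner{\vect{u}}{\vect{V}^{1/\alpha}}$.
\end{proof}

For $\nu=1$ this is the familiar application of Minkowski's inequality to a spectral measure, cf.\ \cite{MR}. The point of the theorem is that the comparison persists for every power that keeps the mean infinite.

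\subsection{Erlang approximations}
Our examples will be limits of members of the class. The next lemma turns them into actual members.

\begin{lemma}\label{transfer}
Let $\vect{X}=\sum_{i=1}^m\vect{a}_iS_i$, where $(\vect{a}_1,\dots,\vect{a}_m)$ is random with finitely many values in $(\mathbb{R}_+^n)^m$. Let $L_1,\dots,L_d$ be non--negative linear combinations of the $X_k^{1/\nu_k}$. Suppose that
\begin{equation}\label{gap}
\Prob(L_1+\dots+L_d\ge y)<\min_j\Prob(L_j>x_j)
\end{equation}
for some $x_1,\dots,x_d,y>0$. Then for every $q$ close enough to one, there is a member of $\MPH_\alpha^{*1/\vect{\nu}}$ for which the same linear combinations satisfy
\[
\VaR_q(L_j)>x_j\quad(j=1,\dots,d),\qquad\VaR_q(L_1+\dots+L_d)\le y .
\]
Each row of its reward matrix is zero or a value of some $\vect{a}_i$.
\end{lemma}

\begin{proof}
Take $\varepsilon$ strictly between the two sides of \eqref{gap}. For $q\ge1-\varepsilon$, multiply all $\vect{a}_i$ by one independent Bernoulli variable of mean $(1-q)/\varepsilon$. Then $1-q$ lies strictly between the two sides.

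Now let a chain select a value of $(\vect{a}_1,\dots,\vect{a}_m)$ through its initial state, and then pass through $m$ consecutive blocks of $N$ phases of rate $N$, with reward row $\vect{a}_i$ in block $i$. Its transform \eqref{LT} is
\[
\E\prod_{i=1}^m\big(1+\inner{\vect{a}_i}{\vect{\theta}}^\alpha/N\big)^{-N},
\]
which tends to $\E e^{-\inner{\vect{X}}{\vect{\theta}}}$ as $N\to\infty$. By the portmanteau theorem, both strict inequalities with $1-q$ persist for large $N$. The claim follows from \eqref{galois}.
\end{proof}

In all applications $L_1+\dots+L_d$ has no atoms in $(0,\infty)$, so $\ge y$ may be replaced by $>y$ in \eqref{gap}.

\subsection{The sharp bound}
For $\kappa\le1$, let $\hat g$ be the least concave majorant of $g$ on $[0,\infty)$, and let $\hat h$ be that of $h$. Both are non--decreasing, continuous and zero at the origin, because $h(s)\le s\sup h'$. With $c_\alpha$ as in \eqref{calpha}, define
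\begin{equation}\label{cdef}
c(\alpha,\nu)=\begin{cases}\max\{c\ge0:\ \hat g(cs)\le g(s)\text{ for all }s\ge0\},&\kappa\le1,\\ c_\alpha,&\kappa>1.\end{cases}
\end{equation}
For $\kappa\le1$, the constant thus measures how much the argument of $\hat g$ must be shrunk for its graph to lie below that of $g$.

\begin{lemma}\label{const}
{\ }
\begin{enumerate}[(i)]
\item $c(\alpha,1/\alpha)=c_\alpha$, and $c_\alpha^{1/\kappa}\le c(\alpha,\nu)\le1$ for $\kappa\le1$.
\item $c_\alpha\ge\alpha^\alpha(1-\alpha)^{1-\alpha}/\Gamma(1-\alpha)$, and $c_\alpha\sim1-\alpha$ as $\alpha\uparrow1$.
\item $c(\alpha,\nu)=1$ if and only if $\alpha\le1/2$ or $\nu\rho(\alpha)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=\sup_{s>0}h(s)/s=\sup_{x>0}x^\alpha\Prob(S>x)$, so that $c_\alpha=h'(0)/\mu$.

(i) The bound $c(\alpha,\nu)\le1$ holds because $g$ is strictly increasing. For $\alpha\le1/2$ the function $h$ is concave, so $c(\alpha,1/\alpha)=c_\alpha=1$.

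Let $\alpha>1/2$. By Theorem \ref{simon} and \eqref{series}, there is $s_0>0$ such that $h$ is convex on $[0,s_0]$ and concave on $[s_0,\infty)$. Since $h(s)/s$ is non--decreasing on $(0,s_0]$ and tends to zero at infinity, $\mu$ is attained at some $s_1\ge s_0$, and $h'(s_1)=\mu$. Hence $\hat h(s)=\mu s$ for $s\le s_1$ and $\hat h(s)=h(s)$ for $s\ge s_1$. Furthermore, $h(s)\ge h'(0)s$ on $[0,s_1]$. This follows from convexity on $[0,s_0]$, and from concavity and the values at the endpoints on $[s_0,s_1]$. Therefore
\[
\hat h(c_\alpha s)=h'(0)s\le h(s)\quad(s\le s_1),\qquad\hat h(c_\alpha s)\le\hat h(s)=h(s)\quad(s\ge s_1).
\]
Letting $s\downarrow0$ shows that no larger constant is admissible. This proves the first claim.

For $\kappa\le1$ and any $\alpha$, the function $\hat h(s^\kappa)$ is a concave majorant of $g$. Thus $\hat g(c_\alpha^{1/\kappa}s)\le\hat h(c_\alpha s^\kappa)\le g(s)$.

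(ii) For $z>0$, Markov's inequality gives
\[
\Prob(S>x)\le\frac{\E(1-e^{-zS/x})}{1-e^{-z}}\le x^{-\alpha}z^{\alpha-1}(1+z).
\]
With $z=(1-\alpha)/\alpha$ we get $\mu\le\alpha^{-\alpha}(1-\alpha)^{\alpha-1}$. As $\alpha\uparrow1$ this bound tends to one. Also $S\to1$ in distribution, so $\liminf\mu\ge1$. Finally, $\Gamma(1-\alpha)\sim1/(1-\alpha)$.

(iii) For $\kappa\le1$ the constant is one exactly when $g$ is concave, that is, when $\nu\rho(\alpha)\le1$. This is automatic if $\alpha\le1/2$. For $\kappa>1$ we have $\nu\rho(\alpha)>1$, and $c_\alpha=1$ exactly when $\alpha\le1/2$, because $h''(0)>0$ otherwise.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $0<\alpha<1$, $\nu>0$ and $\beta=\max(\alpha\nu,1)$. Every $\vect{Y}$ in $\MPH_\alpha^{*1/\nu}$ satisfies
\begin{equation}\label{bound}
\VaR_q(Y_1+\dots+Y_n)^\beta\ge c(\alpha,\nu)\sum_{k=1}^n\VaR_q(Y_k)^\beta,\qquad0<q<1 .
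\end{equation}
The constant is best possible: for any larger constant and every $q$ close enough to one, the inequality fails for some member of the class.
\end{theorem}

\begin{proof}
\emph{The bound for $\kappa\le1$.} Write $c=c(\alpha,\nu)$, $v_k=\VaR_q(Y_k)$ and $v=\sum_kv_k$. Deleting the components with $v_k=0$ can only decrease the left-hand side, so we may assume that all $v_k$ are positive. Let $0<x<1$. We apply Theorem \ref{reduction}, definition \eqref{cdef}, the concavity of $\hat g$, and then \eqref{marg} and \eqref{galois}:
\begin{align*}
\Prob\Big(\sum_kY_k>cvx\Big)&\ge\E\,g\Big(\frac{\sum_kA_k}{cvx}\Big)\ge\E\,\hat g\Big(\sum_k\frac{v_k}{v}\cdot\frac{A_k}{v_kx}\Big)\\
&\ge\sum_k\frac{v_k}{v}\,\E\,g\Big(\frac{A_k}{v_kx}\Big)=\sum_k\frac{v_k}{v}\,\Prob(Y_k>v_kx)>1-q .
\end{align*}
Hence $\VaR_q(\sum_kY_k)>cvx$, and we let $x\uparrow1$.

\emph{The bound for $\kappa>1$.} The vector $\vect{Y}^\kappa=\vect{X}^\alpha$ has tail index one, and $(\sum_kY_k)^\kappa\ge\sum_kY_k^\kappa$. Since VaR commutes with positive powers, the previous case and Lemma \ref{const}(i) give \eqref{bound}.

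\emph{Sharpness for $\kappa\le1$.} Let $c'>c(\alpha,\nu)$, so that $\hat g(c's)>g(s)$ for some $s>0$. The number $\hat g(c's)$ is the supremum of the finite convex combinations of values of $g$ whose arguments have mean $c's$. By continuity, rational weights suffice. Hence there are $n$ and $b_1,\dots,b_n\ge0$ with
\[
\frac1n\sum_kb_k=c's,\qquad\frac1n\sum_kg(b_k)>g(s).
\]
Let $(B_1,\dots,B_n)$ be a uniformly chosen cyclic shift of $(b_1,\dots,b_n)$, and put $Y_k=B_kS^{1/\nu}$. Then
\[
\Prob\Big(\sum_kY_k>c'n\Big)=g(s)<\frac1n\sum_kg(b_k)=\Prob(Y_j>1),\qquad j=1,\dots,n .
\]
Lemma \ref{transfer}, with $m=1$ and $\vect{a}_1=\vect{B}^\nu$, gives members of the class with $\VaR_q(\sum_kY_k)\le c'n<c'\sum_k\VaR_q(Y_k)$.

\emph{Sharpness for $\kappa>1$.} Let $c'>c_\alpha$, and choose $s>0$ with $h'(0)s<c'h(s)$. Let one uniformly chosen component of $\vect{Y}$ equal $S^{1/\nu}$, and let the others be zero. For large $n$,
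\[
\Prob\Big(\Big(\sum_kY_k\Big)^\kappa>\frac{c'n}{s}\Big)=h\Big(\frac{s}{c'n}\Big)<\frac{h(s)}{n}=\Prob\Big(Y_j^\kappa>\frac1s\Big),\qquad j=1,\dots,n .
\]
Lemma \ref{transfer} gives members with $\VaR_q(\sum_kY_k)^\kappa\le c'n/s<c'\sum_k\VaR_q(Y_k)^\kappa$.
\end{proof}

The case $\nu=1$ concerns the original class.

\begin{corollary}\label{plain}
All $\MPH_\alpha^*$ vectors are superadditive if and only if $\alpha\le\alpha_*$. For $\alpha_*<\alpha<1$, the supremum of the relative diversification benefit $1-\VaR_q(\sum_kX_k)/\sum_k\VaR_q(X_k)$, over all members and levels for which it is defined, is $1-c(\alpha,1)\in(0,1)$.
\end{corollary}

\begin{remark}\rm
Let $\kappa>1$, and let $\mathrm{ES}_q=(1-q)^{-1}\int_q^1\VaR_u\dd u$ be the expected shortfall. Take the $\kappa$th root in \eqref{bound}, integrate over the level, and use the triangle inequality for $\|\cdot\|_\kappa$. This gives
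\[
\mathrm{ES}_q(Y_1+\dots+Y_n)^\kappa\ge c_\alpha\sum_k\mathrm{ES}_q(Y_k)^\kappa .
\]
For instance, with $\alpha=1/2$ and tail index $2$, a pool of $100$ identically distributed risks needs at least ten times the capital of one risk, under either risk measure and at any level. By Lemma \ref{const}(ii), the restriction \eqref{bound} disappears as $\alpha\uparrow1$ with $\kappa$ fixed, in agreement with the denseness results of \cite{ABB3}.
\end{remark}

\subsection{Unequal powers}
When the tail indices differ, superadditivity of the class is decided by the lightest tail.

\begin{theorem}\label{unequal}
Let $n\ge2$ and $\vect{\nu}\in(0,\infty)^n$. All members of $\MPH_\alpha^{*1/\vect{\nu}}$ are superadditive if and only if $\rho(\alpha)\max_k\nu_k\le1$. For $\alpha\le1/2$ this means that all tail indices $\alpha\nu_k$ are at most one.
\end{theorem}

\begin{proof}
We may assume that $\nu=\nu_1$ is the largest of the $\nu_k$. Put $d_k=\nu/\nu_k\ge1$.

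Let $\nu\rho(\alpha)\le1$ and $v_k=\VaR_q(Y_k)$, and delete the components with $v_k=0$. The variables $Z_k=(Y_k/v_k)^{1/d_k}$ form a member of $\MPH_\alpha^{*1/\nu}$, with $\kappa\le1$ and $\VaR_q(Z_k)=1$. The inequality $z^{d_k}\ge1+d_k(z-1)$ gives
\[
\sum_kY_k\ge\sum_kv_k+\Big(\sum_kv_kd_kZ_k-\sum_kv_kd_k\Big).
\]
By Theorem \ref{main} and Lemma \ref{const}(iii), the bracket has non--negative $\VaR_q$. Hence $\vect{Y}$ is superadditive.

Let $\nu\rho(\alpha)>1$. Then $g$ is not concave, so $g'(a)<g'(b)$ for some $0<a<b$. Let $(B_1,B_2)$ equal $(a,b)$ or $(b,a)$ with equal probabilities. For $\eta>0$ put
\[
Y_1=\eta B_1S^{1/\nu},\qquad Y_2=(B_2S^{1/\nu})^{d_2},\qquad Y_3=\dots=Y_n=0 .
\]
Each $Y_k^{\nu_k}$ is a random multiple of $S$, as Lemma \ref{transfer} requires. We have $\Prob(Y_1>\eta)=\Prob(Y_2>1)=\E\,g(B_2)$. Moreover, $\Prob(Y_1+Y_2>1+\eta)=\E\,g(\zeta_\eta)$, where $\zeta_\eta>0$ solves
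\[
\eta B_1/\zeta_\eta+(B_2/\zeta_\eta)^{d_2}=1+\eta .
\]
At $\eta=0$ the solution equals $B_2$ and has derivative $(B_1-B_2)/d_2$. Therefore
\[
\frac{\mathrm{d}}{\mathrm{d}\eta}\E\,g(\zeta_\eta)\Big|_{\eta=0}=-\frac{(b-a)(g'(b)-g'(a))}{2d_2}<0 .
\]
For small $\eta$, condition \eqref{gap} thus holds with $x_1=\eta$, $x_2=1$ and $y=1+\eta$. The lemma provides a member that is not superadditive.
\end{proof}

\subsection{Prescribed marginals}
Theorem \ref{reduction} remains sharp when the marginals are held fixed. Let $F_1,\dots,F_n$ be phase--type distribution functions, with atoms at zero allowed. Let $\mathcal{F}$ be the set of members of $\MPH_\alpha^{*1/\nu}$ with $V_k\sim F_k$ for all $k$. Since $\E e^{-uX_k}=\E e^{-u^\alpha V_k}$, this amounts to prescribing the law of each $Y_k$.

\begin{theorem}\label{frechet}
Let $\kappa\le1$. For every $x>0$,
\begin{equation}\label{best}
\inf_{\vect{Y}\in\mathcal{F}}\Prob\Big(\sum_kY_k>x\Big)=\inf_{\vect{V}}\Prob\Big(S^{1/\nu}\sum_kV_k^{1/\kappa}>x\Big),
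\end{equation}
where $\vect{V}$ ranges over all random vectors with marginals $F_1,\dots,F_n$. If $\nu\rho(\alpha)\le1$, the second infimum is attained, for all $x$ simultaneously, by $V_k=F_k^{-1}(U)$ with one uniform variable $U$.
\end{theorem}

\begin{proof}
Theorem \ref{reduction} gives the inequality $\ge$. For the converse, fix $\vect{V}$. It suffices to approximate $\vect{V}^{1/\alpha}S$ in distribution by $\MPH_\alpha^*$ vectors with exactly the same marginals.

By uniformization (see \cite{BN}), for large $\lambda$ the law $F_k$ is that of a sum of $N_k$ independent exponential variables of rate $\lambda$, where $N_k\ge0$ is discrete phase--type. Given $\vect{V}$, draw each $N_k$ from its conditional law given that this sum equals $V_k$. Then $\E(V_k-N_k/\lambda)^2=\E V_k/\lambda\to0$. Given $\vect{N}$, let the $\tau_k$ be independent Erlang variables with shape and rate $N_k$, where $\tau_k=0$ if $N_k=0$. With an independent stable subordinator $\sigma$ such that $\sigma(1)\eqd S$, put
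\[
X_k=(N_k/\lambda)^{1/\alpha}\sigma(\tau_k).
\]
Since $N_k\tau_k/\lambda\sim F_k$, the marginals are the required ones. As $\lambda\to\infty$, we have $\tau_k\to1$ in probability on $\{V_k>0\}$, while $N_k=0$ on $\{V_k=0\}$. Hence $\vect{X}\to\vect{V}^{1/\alpha}\sigma(1)$ in probability.

For each fixed value of $\vect{N}$, the vector $\vect{X}$ is $\MPH_\alpha^*$. Indeed, run the $n$ Erlang chains in parallel, and pay component $k$ the reward $(N_k/\lambda)^{1/\alpha}$ until its chain has finished. Then \eqref{LT} equals
\[
\E\exp\Big(-\int_0^\infty\Big(\sum_{k:\,\tau_k>t}(N_k/\lambda)^{1/\alpha}\theta_k\Big)^\alpha\dd t\Big),
\]
which is the Laplace transform of $\vect{X}$.

It remains to make the mixture over $\vect{N}$ finite. Choose $M$ with $\Prob(\max_kN_k>M)\le1/\lambda$. On this event, replace $\vect{X}$ by a vector with independent components and the same conditional marginals. The conditional law of $N_k$ is a mixture of a law on $\{0,\dots,M\}$ and the law of $N_k$ given $N_k>M$, so it is discrete phase--type. The replacement is therefore generated by running $n$ finite chains one after another. We obtain a finite mixture of $\MPH_\alpha^*$ vectors with the same marginals and the same limit. This proves \eqref{best}.

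Among sums of integrable variables with given marginals, the comonotonic sum is largest in convex order \cite{Dha}. If $g$ is concave, it therefore minimizes $\E\,g(\sum_kV_k^{1/\kappa}/x)$, which proves the last assertion.
\end{proof}

\section{Two specific questions}\label{sec:two}

\subsection{The tail-independent case}
Tail dependence is the feature that distinguishes $\MPH_\alpha^*$ from the earlier class of \cite{ABB2}, so it is natural to ask what it does to diversification.

By \eqref{series} and dominated convergence, $x^\alpha\Prob(X_k>x)\to h'(0)\E V_k$. If a state that is visited with positive probability rewards two components $k\ne l$, then \eqref{prod} shows that $\Prob(X_k>x,X_l>x)$ is of order $x^{-\alpha}$. If there is no such state, this probability equals $\E[h(V_kx^{-\alpha})h(V_lx^{-\alpha})]=O(x^{-2\alpha})$. So a member is (pairwise) tail-independent exactly when no such state exists for any pair. Its components are then conditionally independent given $\vect{W}$. Define
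\[
\varphi(u)=\inf_{x>0}\frac{\Prob(uS>x)}{\Prob(S>x)},\qquad0<u<1 .
\]

\begin{theorem}\label{indep}
All tail-independent members of $\MPH_\alpha^{*1/\nu}$ are superadditive if and only if
\begin{equation}\label{phi}
\varphi(w^\nu)+\varphi((1-w)^\nu)\ge1\qquad\text{for all }0<w<1 .
\end{equation}
This condition has the form $\nu\le\nu_\perp(\alpha)$, where $\nu_\perp(\alpha)=1/\alpha$ for $\alpha\le1/2$, and
\[
1/\rho(\alpha)<\nu_\perp(\alpha)<1/\alpha\qquad\text{for }\alpha>1/2 .
\]
In particular, for $\alpha>1/2$ and $1/\rho(\alpha)<\nu\le\nu_\perp(\alpha)$, some members have a diversification benefit, and all such members are tail-dependent.
\end{theorem}

The sufficiency part adapts the partition argument behind Vincent's one-basket theorem \cite{Vin}. His hypothesis corresponds to $\varphi(w^\nu)\ge w$. We let the mixing weights differ from the portfolio weights, which leads to a condition that is also necessary.

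\begin{proof}
\emph{Sufficiency.} Let $\mathcal{C}$ be the set of laws on $[0,\infty)$ with $\Prob(wZ>x)\ge\varphi(w^\nu)\Prob(Z>x)$ for all $x>0$ and $0<w<1$. It is closed under mixing and contains the laws of all non--negative multiples of $S^{1/\nu}$. Let $w_1,\dots,w_n$ be positive with sum one. We claim that there is a probability vector $(\ell_1,\dots,\ell_n)$ such that, for all independent $Z_k$ with laws in $\mathcal{C}$,
\begin{equation}\label{basket}
\Prob\Big(\sum_kw_kZ_k>x\Big)\ge\sum_k\ell_k\Prob(Z_k>x),\qquad x>0 .
\end{equation}
For $n=2$, take $\ell_1=\varphi(w_1^\nu)$ and $\ell_2=1-\ell_1\le\varphi(w_2^\nu)$, and write $p_k=\Prob(Z_k>x)$. The events
\[
\{Z_1>x,\ Z_2>x\},\qquad\{w_1Z_1>x,\ Z_2\le x\},\qquad\{Z_1\le x,\ w_2Z_2>x\}
\]
are disjoint, and each implies $w_1Z_1+w_2Z_2>x$. Their total probability is at least
\[
p_1p_2+\ell_1p_1(1-p_2)+\ell_2p_2(1-p_1)=\ell_1p_1+\ell_2p_2 .
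\]
For $n>2$, induction shows that $\sum_{k\ge2}w_kZ_k/(1-w_1)$ stochastically dominates a mixture of the laws of $Z_2,\dots,Z_n$, with mixing weights that do not depend on these laws. The mixture lies in $\mathcal{C}$, so the case $n=2$ proves the claim.

Now let $\vect{Y}$ be tail-independent, and delete the components with $v_k=\VaR_q(Y_k)=0$. Apply \eqref{basket} conditionally on $\vect{W}$, with $Z_k=Y_k/v_k$ and $w_k=v_k/\sum_lv_l$, and take expectations. For $x<1$ the right-hand side then exceeds $1-q$. Hence $\VaR_q(\sum_kY_k)\ge\sum_kv_k$.

\emph{Necessity.} We have $\varphi(w^\nu)=\inf_{b>0}g(wb)/g(b)$. If \eqref{phi} fails, there are positive $w_1,w_2,b_1,b_2$ with $w_1+w_2=1$ and $\sum_kg(w_kb_k)/g(b_k)<1$. For small $\varepsilon$, take disjoint events $E_1,E_2$ with $\Prob(E_k)=\varepsilon/g(b_k)$, and put $Y_k=1_{E_k}w_kb_kS^{1/\nu}$. Then
\[
\Prob(Y_1+Y_2>1)=\varepsilon\sum_k\frac{g(w_kb_k)}{g(b_k)}<\varepsilon=\Prob(Y_j>w_j),\qquad j=1,2 .
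\]
Lemma \ref{transfer} gives a member that is not superadditive and in which no state rewards both components.

\emph{The threshold.} The function $\varphi$ is non--decreasing and upper semicontinuous, hence right-continuous. So the set of $\nu$ satisfying \eqref{phi} is closed under decreasing $\nu$ and under increasing limits. It contains $1/\rho(\alpha)$ by Theorem \ref{main} and the necessity just proved. Letting $x\to\infty$ gives $\varphi(u)\le u^\alpha$, so \eqref{phi} forces $\nu\le1/\alpha$. The set is thus an interval $(0,\nu_\perp]$ with $1/\rho(\alpha)\le\nu_\perp\le1/\alpha$. This settles the case $\alpha\le1/2$.

Let $\alpha>1/2$. Since $h''(0)>0$, we have $\varphi(2^{-1/\alpha})=\inf_sh(s/2)/h(s)<1/2$. Hence $\nu_\perp<1/\alpha$.

Write $\rho=\rho(\alpha)$. By Theorem \ref{simon}, $x^{1+\rho}f(x)$ is non--decreasing, and it is unbounded because $\rho>\alpha$. Therefore
\[
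\Prob(S>x)>x^{1+\rho}f(x)\int_x^\infty y^{-1-\rho}\dd y=xf(x)/\rho .
\]
The continuous function $e(x)=xf(x)/\Prob(S>x)$ is thus smaller than $\rho$ everywhere. It tends to $0$ at the origin and to $\alpha$ at infinity, so $\rho_0=\sup e<\rho$. Finally,
\[
\frac{\Prob(uS>x)}{\Prob(S>x)}=\exp\Big(-\int_x^{x/u}\frac{e(y)}{y}\dd y\Big)\ge u^{\rho_0}.
\]
So \eqref{phi} holds for $\nu=1/\rho_0>1/\rho$. The last assertion of the theorem now follows from Theorem \ref{main}.
\end{proof}

\subsection{Merging sub-portfolios}
So far the pool has been compared with its individual components. One may also ask whether merging two sub-portfolios can reduce capital. By homogeneity, this is impossible exactly when $\vect{w}\mapsto\VaR_q(\inner{\vect{w}}{\vect{Y}})$ is concave on $\mathbb{R}_+^n$. Such concavity holds in the one-factor models of \cite[Theorem 1]{MCL}, and Theorem \ref{reduction} might suggest that it carries over to our class. In general it does not, however heavy the tails are.

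\begin{theorem}\label{sub}
{\ }
\begin{enumerate}[(i)]
\item The map $\vect{w}\mapsto\VaR_q(\inner{\vect{w}}{\vect{X}})$ is concave on $\mathbb{R}_+^n$ for all $q$ and all $\MPH_\alpha^*$ vectors $\vect{X}$ if and only if $\alpha\le\alpha_*$.
\item If $1/\nu$ is not an integer, then for every $0<\alpha<1$ there are a member $\vect{Y}$ of $\MPH_\alpha^{*1/\nu}$, a set $K$ of components and a level $q$ with
\[
\VaR_q\Big(\sum_kY_k\Big)<\VaR_q\Big(\sum_{k\in K}Y_k\Big)+\VaR_q\Big(\sum_{k\notin K}Y_k\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Any two non--negative linear combinations of the $X_k$ form an $\MPH_\alpha^*$ vector. Hence the statement follows from Corollary \ref{plain}.

(ii) Put $\gamma=1/\nu$ and fix an integer $m>\max(1,\gamma/\alpha)$. For non--empty $I\subset\{1,\dots,m\}$ let $Z_I=(\sum_{i\in I}S_i)^\gamma$. Let $P_+$ and $P_-$ be the sums of the $Z_I$ over the sets of even and of odd size. Their difference is an $m$th finite difference of $z^\gamma$, so
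\[
|P_+-P_-|=|\gamma(\gamma-1)\cdots(\gamma-m+1)|\int_0^{S_1}\!\!\cdots\int_0^{S_m}(u_1+\dots+u_m)^{\gamma-m}\dd\vect{u}.
\]
(Apply the formula to $(\delta+z)^\gamma$ and let $\delta\downarrow0$.) This is positive, since $\gamma$ is not an integer. The integrand is at most $\prod_iu_i^{\gamma/m-1}$. Hence $|P_+-P_-|$ is bounded by a multiple of $\prod_iS_i^{\gamma/m}$, which has finite mean because $\gamma/m<\alpha$.

Let $P=(P_++P_-)/2$ and
\[
D(x)=\Prob(P>x)-\tfrac12\Prob(P_+>x)-\tfrac12\Prob(P_->x).
\]
Since $\E|P_+-P_-|<\infty$, Fubini's theorem gives $\int_0^\infty D(x)\dd x=0$. On the other hand, strict convexity gives
\[
\int_0^\infty e^{-x}D(x)\dd x=\E\big(\tfrac12e^{-P_+}+\tfrac12e^{-P_-}-e^{-P}\big)>0 .
\]
So $D$ does not vanish almost everywhere, and $D(x)<0$ for some $x>0$.

Let $\xi$ be a Bernoulli variable of mean $1/2$, and let $\vect{Y}=(\xi\vect{Z},(1-\xi)\vect{Z})$. This vector has the form required in Lemma \ref{transfer}. Let $K$ consist of the even sets in the first half and the odd sets in the second half. The sums $L_1$ over $K$ and $L_2$ over its complement are both equal-weight mixtures of $P_+$ and $P_-$, and $L_1+L_2=2P$. Thus $D(x)<0$ is condition \eqref{gap} with $x_1=x_2=x$ and $y=2x$, and the lemma completes the proof.
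\end{proof}

\section{Conclusion}\label{sec:concl}
Fixing $\alpha<1$ and a common power in a multivariate fractional phase--type model limits the diversification that the model can express, at every level and for any number of phases. We determined this limit exactly. Two choices of $(\alpha,\nu)$ with the same tail index can therefore have quite different consequences for aggregate capital, which should be kept in mind when the class is fitted to data.

Our extremal examples use many phases, and it would be useful to know the best constant in \eqref{bound} for a given order $p$ or a given dimension $n$. Theorem \ref{sub} also leaves open the merging of sub-portfolios for the powers $1/\nu=2,3,\dots$

\end{document}
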